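# Minimax Rates for Recurrent Neural Networks with Persistent States and Nonstationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the minimax rate for forecasting a time series whose conditional mean is driven by an unobserved nonlinear recursion. No stationarity or mixing is assumed, and the recursion need not forget its past. With a $k$-dimensional state, $d$ regressors, and smoothness $p\ge1$, the minimax mean squared error over nonexpansive recursions has exact order $n^{-2p/(2p+d^*)}$, where $d^*=3d+\min\{p,3\}+(k-1)\min\{2p,3\}$. The rate is also determined uniformly across the stable and explosive regimes. An ensemble of recurrent networks attains it out of sample. In the nonexpansive case, least squares over recurrent networks of unlimited size attains it in sample. For gated linear recursions, persistence doubles the effective dimension under i.i.d. regressors and triples it under nonstationary regressors.

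## 1 Introduction

Recurrent neural networks (RNNs) are attractive for economic and financial forecasting because their hidden state can carry information over long spans. Existing convergence rates for neural network estimators say little about this case. Brown (2024) studies feedforward networks with unrestricted weights under nonstationary mixing data, when the regression function has a fixed number of arguments. He proposes RNNs as a next step, once their approximation power and complexity are understood. The available nonparametric rates for recurrent estimators assume a fixed window or geometric forgetting. Under either assumption, a feedforward network with logarithmically many lags can approximate the recursion (Miller and Hardt, 2019).

This paper determines what can be learned without these assumptions. The model is
$$
S_t=F(S_{t-1},X_t),\qquad Y_t=g(S_t)+\xi_t. \tag{1.1}
$$
The $k$-dimensional state $S_t$ is unobserved, and $F$ and $g$ are unknown functions of Hölder smoothness $p\ge1$. The $d$ regressors may be nonstationary, non-mixing, and dependent on past outcomes. Persistence is measured by the Lipschitz constant $\rho$ of $F$ in the state. Define
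$$
d^*:=3d+\min\{p,3\}+(k-1)\min\{2p,3\},\qquad r_n:=n^{-2p/(2p+d^*)}. \tag{1.2}
$$

The main result, Theorem 2, gives the minimax error for every $\rho\in[1/2,2]$, with no logarithmic gap. Its principal cases are as follows.

| Regime | Minimax mean squared error |
|---|---|
| Stable: $\rho<1$ fixed | $n^{-2p/(2p+k+d)}$ |
| Unit root: $\lvert\rho-1\rvert\le r_n$ | $n^{-2p/(2p+d^*)}$ |
| Explosive: $\rho-1>r_n$ | $\rho-1$ |

The first line is the rate of Stone (1982). The second shows that a polynomial rate survives with no forgetting at all. When $p\ge3$, persistence exactly triples the dimension, and the exponent changes form at $p=3$ and, when $k\ge2$, at $p=3/2$. The third shows that $\rho=1$ is the boundary of uniform consistency.

Two further results are obtained. Theorem 3 shows that ordinary least squares over nonexpansive RNNs attains $r_n$ in sample. It needs the smoothness constraint but no bound on width, depth, or individual weights. Theorem 4 shows that nonstationarity has a polynomial cost. For gated linear recursions the effective dimension is $d$ under geometric forgetting, $2d$ at the unit root with i.i.d. regressors, and $3d$ at the unit root with nonstationary regressors.

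The closest statistical results concern short memory. Kohler and Krzyżak (2023) and Jiao et al. (2024) analyze RNN regression on a fixed window. Deng et al. (2026) obtain forecast rates for a neural estimator of a nonparametric GARCH recursion with geometric forgetting. Ziemann et al. (2022) study nonparametric dynamics with an observed state. Without forgetting, Ghai et al. (2020) treat linear systems, McGoff and Nobel (2020) prove consistency for dynamical models of zero entropy, and Dogariu et al. (2025) give regret bounds for nonlinear systems in terms of a control-theoretic condition number. I am not aware of earlier minimax rates for (1.1) at or near $\rho=1$.

Several tools are borrowed. Exponential weighting and its entropy analysis go back to Vovk (1990) and Yang and Barron (1999). Chaining over covers that may depend on the sample path follows Rakhlin and Sridharan (2014). Correcting a simulated state periodically with finitely many bits is familiar in control theory (Liberzon and Mitra, 2018). The new ingredients are a sharp complexity bound for recursions, Proposition 1, and the matching lower bounds.

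Section 2 gives the general results, and Section 3 applies them to RNNs. Section 4 concludes. Notation and proofs are in the appendices.

## 2 General recurrent sieves

Let $\mathcal S=[-1,1]^k$ and $\mathcal X=[0,1]^d$, with $k,d\ge1$. Fix $p\ge1$ and $B\ge1$, and let $\mathcal H^p_B$ be the Hölder ball defined in Appendix A. The only condition on the data is the following.

**Assumption 1.** For some filtration $\{\mathcal A_t\}$, the outcome $Y_t=m_t+\xi_t$ is $\mathcal A_t$-measurable, while $X_t\in\mathcal X$ and $m_t\in[-B,B]$ are $\mathcal A_{t-1}$-measurable. Moreover, $E[e^{u\xi_t}\mid\mathcal A_{t-1}]\le e^{u^2/2}$ for all $u\in\mathbb R$.

**Definition 1. (Recurrent Model)** A recurrent model is a triple $f=(F,g,s_0)$ with $F:\mathcal S\times\mathcal X\to\mathcal S$, $g:\mathcal S\to\mathbb R$, and $s_0\in\mathcal S$. It generates
$$
S^f_0=s_0,\qquad S^f_t=F(S^f_{t-1},X_t),\qquad m^f_t=g(S^f_t).
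$$
The class $\mathcal M(\rho)$ consists of the models for which $g$ and the coordinates of $F$ lie in $\mathcal H^p_B$, and
$$
|F(s,x)-F(s',x)|\le\rho\,|s-s'|\quad\text{for all }s,s',x
$$
in the Euclidean norm. Its memory length is $\tau:=1/(1-\rho)$ if $\rho<1$, and $\tau:=\infty$ otherwise.

**Example 1. (Gated Linear Recursion)** Let $k=1$ and
$$
S_t=a(X_t)S_{t-1}+b(X_t),\qquad Y_t=S_t+\xi_t.
$$
This describes a stock with unknown depreciation and inflow, or adaptive expectations with an unknown gain. Let $\mathcal G(\rho)$ be the class of such models with $a,b\in\mathcal H^p_B$, $|a|\le\rho$, and $|a|+|b|\le1$. Static regression is the case $a=0$.

**Example 2. (Dynamic Binary Choice)** Let $Y_t\in\{0,1\}$, let $X_t$ contain $Y_{t-1}$ and covariates, and suppose $P(Y_t=1\mid\mathcal A_{t-1})=g(S_t)$. Assumption 1 holds by Hoeffding's lemma. This is a nonparametric version of the recession model of Kauppi and Saikkonen (2008).

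### 2.1 Forecast error bounds without stationarity

When $\rho=1$, an error of size $\delta$ in $F$ can grow to $n\delta$ over the sample. A direct covering argument at accuracy $\epsilon$ therefore has entropy of order $(n/\epsilon)^{(k+d)/p}$. This does not even give consistency when $p\le k+d$. The remedy is to let the approximating recursion correct its state occasionally.

Fix $\epsilon\in(0,1]$ and $\ell\in\mathbb N$. Let $\mathcal C$ be a finite set of measurable pairs $(\tilde F,\tilde g)$ with $\tilde F:\mathcal S\times\mathcal X\to\mathcal S$ and $|\tilde g|\le B$. Write $[s]_\epsilon$ for $s$ with each coordinate rounded toward zero to a multiple of $\epsilon$. Write $\Pi$ for the projection onto $\mathcal S$.

**Definition 2. (Corrected Recursion)** A corrected recursion $v$ consists of a pair in $\mathcal C$, an initial state in $\epsilon\mathbb Z^k\cap\mathcal S$, and vectors $z_j\in\mathbb Z^k$ for $1\le j<n/\ell$. At date $t$ it updates its state with $\tilde F(\cdot,X_t)$ and outputs the value $v_t$ of $\tilde g$ at the new state. After the output at date $j\ell$, it replaces its state $s$ by $\Pi([s]_\epsilon+\epsilon z_j)$.

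Given $f$ and $\tilde F$, define the *restarted path* $\tilde S_t$ as follows. For $j\ell<t\le(j+1)\ell$, start from $[S^f_{j\ell}]_\epsilon$ and apply $\tilde F$ with the regressors $X_{j\ell+1},\dots,X_t$. On each sample path, $\tilde g(\tilde S_t)$ is the output of the corrected recursion with initial state $[s_0]_\epsilon$ and
$$
z_j=\frac{[S^f_{j\ell}]_\epsilon-[\tilde S_{j\ell}]_\epsilon}{\epsilon},\qquad |z_j|\le\frac{|\tilde S_{j\ell}-S^f_{j\ell}|}{\epsilon}+2\sqrt k. \tag{2.1}
$$

Let $\pi$ be the product prior that is uniform on pairs and initial states and gives each $z_j$ mass proportional to $e^{-|z_j|^2}$. With $\beta:=\min\{1/4,1/(2B^2)\}$, define the expanding-window forecast
$$
\hat m_t:=\sum_v\pi_t(v)\,v_t,\qquad \pi_t(v)\propto\pi(v)\exp\Big(-\beta\sum_{u<t}(Y_u-v_u)^2\Big). \tag{2.2}
$$

**Theorem 1.** *Suppose Assumption 1 holds and $\ell=\lceil\epsilon^{-2}\rceil$. Let $f$ be a recurrent model with $g\in\mathcal H^p_B$. Suppose some $(\tilde F,\tilde g)\in\mathcal C$ and $K\ge1$ satisfy*

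*(a.1) $\|\tilde g-g\|_\infty\le\epsilon$;*

*(a.2) $E|\tilde S_t-S^f_t|^2\le K\epsilon^2$ for all $1\le t\le n$.*

*Then*
$$
E\|\hat m-m\|_n^2\le C\Big(E\|m^f-m\|_n^2+K\epsilon^2+\frac{\log|\mathcal C|+\log(3/\epsilon)}{n}\Big).
$$

Thus the recursion only has to be tracked for about $\epsilon^{-2}$ periods at a time. The first term allows for misspecification.

### 2.2 Complexity of recurrent sieves

For $\epsilon\in(0,1]$ and $\mu\ge1$, define
$$
H(\epsilon,\mu):=\frac{1}{w^{d}\,\max\{w,\epsilon\}\,\max\{w,\epsilon/\sqrt\mu\}^{k-1}},\qquad w:=(\epsilon/\mu)^{1/p}. \tag{2.3}
$$
This function decreases in $\epsilon$, increases in $\mu$, and satisfies $H(\epsilon,\mu)\ge\epsilon^{-(k+d)/p}$.

**Proposition 1.** *Let $\rho\in[1/2,2]$ and let $\mathcal N\subseteq\mathcal M(\rho)$ be nonempty. For each $\epsilon\in(0,1]$ and $\mu\ge1$ there is a set $\mathcal C$ of pairs, with components taken from members of $\mathcal N$, such that $\log|\mathcal C|\le CH(\epsilon,\mu)$ and the following holds. Each $f$ in the uniform closure of $\mathcal N$ has a pair in $\mathcal C$ with*
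$$
\|\tilde g-g\|_\infty\le\epsilon\qquad\text{and}\qquad\max_t|\tilde S_t-S^f_t|\le C\epsilon,
$$
*for every regressor sequence and every $\ell$ satisfying $\min\{\tau,\ell\}\le2\mu$ and $(\rho-1)\ell\le2$.*

The map $\tilde F$ need not approximate $F$ uniformly at the accuracy $\epsilon/\mu$ that a direct argument requires. Suppose the two maps agree at one point of the segment joining their current states. Then the distance between the states grows by at most the factor $\rho$. It is therefore enough to match the maps on a set that nearly meets every segment of length comparable to $\epsilon$. The last two factors in (2.3) come from the size of such a set.

## 3 Recurrent neural network estimators

### 3.1 RNN sieve spaces

Let $\mathcal N(\rho)$ be the set of models in $\mathcal M(\rho)$ for which $F$ and $g$ are feedforward networks of any size and with any weights. The activation function is ReLU when $p=1$ and $\tanh$ when $p>1$.

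**Lemma 1.** *For $\rho>0$, the set $\mathcal N(\rho)$ is uniformly dense in $\mathcal M(\rho)$.*

### 3.2 Minimax rates

Consider the worst case of $E\|\hat m-m\|_n^2$ over all processes that satisfy Assumption 1 with $m=m^f$ for some $f\in\mathcal M(\rho)$. Let $R^{\rm out}_n(\rho)$ be its infimum over forecasts, for which $\hat m_t$ depends only on $X_1,\dots,X_t$ and $Y_1,\dots,Y_{t-1}$. Let $R^{\rm in}_n(\rho)$ be its infimum over estimators that use the whole sample. Clearly $R^{\rm in}_n\le R^{\rm out}_n$.

Let $\epsilon_n\in(0,1]$ be the unique solution of
$$
n\epsilon^2=H\big(\epsilon,\min\{\tau,\epsilon^{-2}\}\big). \tag{3.1}
$$

**Theorem 2.** *There is $B_0=B_0(p,k,d)$ such that, for $B\ge B_0$ and uniformly in $\rho\in[1/2,2]$,*
$$
R^{\rm in}_n(\rho)\asymp R^{\rm out}_n(\rho)\asymp\epsilon_n^2+(\rho-1)_+ .
$$
*The upper bound is attained by (2.2) with networks from $\mathcal N(\rho)$. The lower bound holds with deterministic regressors and i.i.d. standard normal errors.*

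Since $H(\epsilon,\epsilon^{-2})=\epsilon^{-d^*/p}$, we have $\epsilon_n^2=r_n$ whenever $\rho\ge1-r_n$. For fixed $\tau$ we have $H(\epsilon,\tau)\asymp\epsilon^{-(k+d)/p}$. This gives the table in Section 1. For $p\ge3$ the whole transition is
$$
\epsilon_n^2=\min\Big\{\big(\tau^{(k+d)/p}/n\big)^{\frac{2p}{2p+k+d}},\ n^{-\frac{2p}{2p+3(k+d)}}\Big\}.
$$

The unit-root region has width $r_n$, far wider than the usual local-to-unity scale $1/n$. The observations in the lower bound are independent, so all their mixing coefficients vanish. No mixing condition can therefore improve the rate while nonstationarity is allowed.

**Remark 1.** Short windows cannot attain $r_n$. Take $\rho=1$ and $4q\le n$. Use one regressor value to set the mean to $1/(2\sqrt q)$ at the first date, a second to reverse its sign at mid-sample, and a third to hold it constant otherwise. On a fixed fraction of the dates in each half, the last $q$ regressors are the same. The last $q$ outcomes are then Gaussian, with mean vectors that differ between the halves by distance one. Every fixed function of $q$ lags thus has mean squared error at least $c/q$.

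**Remark 2.** Theorem 1 also accommodates structural assumptions. Suppose $\rho\le1$, and $F$ and $g$ range over classes with uniform entropy $O(\delta^{-\gamma})$. Taking $\mathcal C$ to be an $\epsilon^3$-net gives the rate $n^{-2/(2+3\gamma)}$. For compositional classes such as those of Schmidt-Hieber (2020), $\gamma$ need not grow with $d$.

### 3.3 Least squares

Let $Q_n(f):=n^{-1}\sum_{t\le n}(Y_t-m^f_t)^2$. Given a nonempty sieve $\mathcal N_n$ and an optimization error $\theta_n\ge0$, an approximate sieve estimator is a measurable $\hat f\in\mathcal N_n$ with
$$
Q_n(\hat f)\le\inf_{f\in\mathcal N_n}Q_n(f)+\theta_n. \tag{3.2}
$$
The network runs once through the sample, with no truncation or state corrections.

**Theorem 3.** *Suppose Assumption 1 holds and $\mathcal N_n\subseteq\mathcal M(1)$. Then*
$$
E\|m^{\hat f}-m\|_n^2\le2\inf_{f\in\mathcal N_n}E\|m^f-m\|_n^2+2E\theta_n+Cr_n .
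$$
*In particular, if $B\ge B_0$, $\mathcal N_n=\mathcal N(1)$, and $E\theta_n\lesssim r_n$, then $\hat f$ attains the in-sample minimax rate over $\mathcal M(1)$.*

No relation between smoothness and dimension is required. In static regression, least squares can be suboptimal when the entropy integral diverges (Birgé and Massart, 1993). Here finer accuracy can be obtained by correcting the state more often, which keeps the integral under control.

### 3.4 The cost of nonstationarity

**Theorem 4.** *Let $B\ge B_0$, and define the minimax risks over the class $\mathcal G(\rho)$ of Example 1. Uniformly in $\rho\in[1/2,1]$, the in-sample and out-of-sample risks both have order*
$$
\min\Big\{\big(\tau^{d/p}/n\big)^{\frac{2p}{2p+d}},\ n^{-\frac{2p}{2p+3d}}\Big\}.
$$
*If the regressors are restricted to be i.i.d. with unknown distribution, both have order*
$$
\min\Big\{\big(\tau^{d/(2p)}/n\big)^{\frac{2p}{2p+d}},\ n^{-\frac{2p}{2p+2d}}\Big\}.
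$$

The two rates agree for fixed $\rho<1$ and differ polynomially at $\rho=1$. Nonstationary regressors can stay in one place, so that errors in $b$ accumulate linearly. With i.i.d. regressors, centered errors accumulate like a random walk.

## 4 Conclusion

Smooth recursions can be forecast at polynomial rates from one trajectory, without stationarity, mixing, or forgetting. Persistence raises the effective dimension by an amount that is now known exactly, and RNNs attain the resulting rates.

Three questions remain. The out-of-sample guarantee is for the ensemble (2.2), and I do not prove it for plug-in forecasts from (3.2). The exact rate under i.i.d. regressors is found only for Example 1. Finally, neither procedure is shown to be computationally efficient.

# Appendices

## A Notation

The Euclidean norm is $|\cdot|$. For $u,v\in\mathbb R^n$, put $\langle u,v\rangle_n=n^{-1}\sum_tu_tv_t$ and $\|v\|_n^2=\langle v,v\rangle_n$. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,k,d,B$. So does the meaning of "sufficiently large $n$."

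Write $p=q+\nu$ with $q$ an integer and $\nu\in(0,1]$. A function on a cube belongs to $\mathcal H^p_B$ if its partial derivatives of orders $0,\dots,q$ are bounded by $B$, and those of order $q$ are $\nu$-Hölder with constant $B$.

I use the bound of Kolmogorov and Tikhomirov (1959): on a cube of dimension $j\ge1$, the logarithms of the uniform $\delta$-covering and $\delta$-packing numbers of $\mathcal H^p_B$ are at most $C\delta^{-j/p}$ for $\delta\in(0,1]$.

## B Proofs for Section 2

### B.1 Proof of Theorem 1

For a corrected recursion $v$, put $h^v_t=v_t-m_t$. This is $\mathcal A_{t-1}$-measurable, and $|h^v_t|\le2B$. Define
$$
W^\pm_t:=\sum_v\pi(v)\exp\Big(-\beta\sum_{u\le t}(h^v_u)^2\pm2\beta\sum_{u\le t}h^v_u\xi_u\Big).
$$
Assumption 1 and the choice of $\beta$ give
$$
E\big[e^{-\beta(h^v_t)^2\pm2\beta h^v_t\xi_t}\mid\mathcal A_{t-1}\big]\le e^{-\beta(h^v_t)^2/2}\le1-\tfrac\beta4(h^v_t)^2 .
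$$
Hence $EW^-_n\le1$. The normalized summands of $W^+_{t-1}$ are the weights $\pi_t(v)$. By Jensen's inequality,
$$
E\big[\log(W^+_t/W^+_{t-1})\mid\mathcal A_{t-1}\big]\le-\tfrac\beta4\sum_v\pi_t(v)(h^v_t)^2\le-\tfrac\beta4(\hat m_t-m_t)^2 .
$$
For every $v$ and on every sample path,
$$
W^+_nW^-_n\ge\pi(v)^2\exp(-2\beta n\|h^v\|_n^2).
$$
Summing over $t$ and using $E\log W^-_n\le0$ yields
$$
E\|\hat m-m\|_n^2\le8\,E\inf_v\Big\{\|v-m\|_n^2+\frac{\log(1/\pi(v))}{\beta n}\Big\}. \tag{B.1}
$$

The infimum is inside the expectation, so the path-dependent choice (2.1) is admissible. Since $g$ is Lipschitz, (a.1) gives $|v_t-m^f_t|\le\epsilon+C|\tilde S_t-S^f_t|$ for this choice. Also,
$$
\log(1/\pi(v))\le\log|\mathcal C|+k\log(3/\epsilon)+\sum_j(|z_j|^2+C).
$$
The sum has at most $n\epsilon^2$ terms. By (2.1) and (a.2), each has expectation at most $CK$. Substitution in (B.1) completes the proof. ∎

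### B.2 Proof of Proposition 1

Put $\delta=\epsilon/\mu=w^p$ and $h=\epsilon/\sqrt\mu$. Define $T_2\subseteq T_1\subseteq T_0:=\mathcal S$ as follows. The set $T_1$ consists of the points with some coordinate in $\epsilon\mathbb Z$. The set $T_2$ consists of the points with one coordinate in $\epsilon\mathbb Z$ and all the others in $h\mathbb Z$.

**Step 1: Short detours.** For all $s,s'\in\mathcal S$ there is $z\in T_2$ such that
$$
|s-z|+|z-s'|\le\max\{|s-s'|,5\sqrt k\,\epsilon\}+k\delta. \tag{B.2}
$$
If $|s-s'|\le3\sqrt k\epsilon$, round $s$ to a point of $T_2$ within distance $\sqrt k\epsilon$.

Otherwise some coordinate of $s-s'$ exceeds $3\epsilon$ in absolute value. The middle third of the segment $[s,s']$ then contains a point $y$ at which that coordinate lies in $\epsilon\mathbb Z$. Round the other coordinates of $y$ toward zero to obtain $z=y+e\in T_2$, with $|e|^2\le kh^2$.

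Let $u$ be the unit vector from $s$ to $s'$. Put $l=|y-s|$ and $l'=|s'-y|$, so that $l,l'\ge\epsilon$. Concavity of the square root gives
$$
|z-s|\le l+\langle u,e\rangle+\frac{|e|^2}{2l},\qquad |z-s'|\le l'-\langle u,e\rangle+\frac{|e|^2}{2l'} .
$$
The linear terms cancel in the sum, and $kh^2/\epsilon=k\delta$. This proves (B.2). A similar square-root spacing underlies Dudley's (1974) approximation of convex sets.

**Step 2: Counting.** Choose $T$ according to the size of $w$. In each case $T\times\mathcal X$ is a union of cubes.

| Case | $T$ | Number of cubes | Dimension |
|---|---|---|---|
| $w\ge\epsilon$ | $T_0$ | $1$ | $k+d$ |
| $h\le w<\epsilon$ | $T_1$ | $\le C\epsilon^{-1}$ | $k+d-1$ |
| $w<h$ | $T_2$ | $\le C\epsilon^{-1}h^{-(k-1)}$ | $d$ |

Take a maximal $\delta$-separated set of transition maps from $\mathcal N$, in the uniform norm on $T\times\mathcal X$. Each cube of dimension $j$ contributes at most $Cw^{-j}$ to its log-cardinality. The total is at most $CH(\epsilon,\mu)$ in all three cases.

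Take also a maximal $\epsilon$-separated set of output maps from $\mathcal N$. Its log-cardinality is at most $C\epsilon^{-k/p}\le CH(\epsilon,\mu)$. Let $\mathcal C$ be the product of the two sets. Every $f$ in the closure of $\mathcal N$ then has a pair with $\|\tilde g-g\|_\infty\le\epsilon$ and $|\tilde F-F|\le\delta$ on $T\times\mathcal X$.

**Step 3: Tracking.** Both $F$ and $\tilde F$ are $\rho$-Lipschitz in the state. Passing through the point $z\in T_2\subseteq T$ from (B.2),
$$
\begin{aligned}
|\tilde F(s',x)-F(s,x)|&\le\rho|s'-z|+\delta+\rho|z-s|\\
&\le\rho\max\{|s-s'|,5\sqrt k\epsilon\}+(2k+1)\delta .
\end{aligned}
$$
Let $D_i$ be the distance between the two states $i$ periods after a restart, so $D_0\le\sqrt k\epsilon$. For $1\le i\le\ell$, let $i_0<i$ be the last index with $D_{i_0}\le5\sqrt k\epsilon$. Iterating from $i_0$ gives
$$
D_i\le5\sqrt k\,\epsilon\,\rho^{\,i-i_0}+(2k+1)\delta\sum_{j=0}^{\ell-1}\rho^j .
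$$
The conditions on $\ell$ imply $\rho^{i-i_0}\le e^2$ and $\sum_{j<\ell}\rho^j\le e^2\min\{\tau,\ell\}\le2e^2\mu$. Since $\delta\mu=\epsilon$, it follows that $D_i\le C\epsilon$. ∎

## C Proofs for Section 3

### C.1 Proof of Lemma 1

Precompose $F$ and $g$ with a slight contraction of their domains toward the center. Mollify at a sufficiently small scale, and multiply by a constant slightly below one. The resulting functions are uniformly close to the originals and smooth on a neighborhood of the domain. They satisfy the range, Hölder, and Lipschitz constraints with strict slack. Hence all functions close enough to them in $C^{\lceil p\rceil}$ also satisfy the constraints. When $p=1$, closeness in the bounded Lipschitz norm suffices.

Networks with $\tanh$ activation are dense in $C^j$ on compact sets for every $j$ (Pinkus, 1999, Theorem 4.1). Piecewise linear interpolants of a smooth function on fine regular triangulations converge in the bounded Lipschitz norm. Every continuous piecewise linear function is a ReLU network (Arora et al., 2018). ∎

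### C.2 Proof of Theorem 2

**Upper bound.** Set
$$
\epsilon^2=\max\{\epsilon_n^2,\rho-1\},\qquad\mu=\min\{\tau,\epsilon^{-2}\},\qquad\ell=\lceil\epsilon^{-2}\rceil .
$$
Then $\min\{\tau,\ell\}\le2\mu$ and $(\rho-1)\ell\le2$. By monotonicity and (3.1), $H(\epsilon,\mu)\le n\epsilon^2$. Proposition 1 with $\mathcal N=\mathcal N(\rho)$, together with Lemma 1, verifies (a.1) and (a.2) for every $f\in\mathcal M(\rho)$. Since $\log(3/\epsilon)\le CH(\epsilon,\mu)$, Theorem 1 gives $R^{\rm out}_n(\rho)\le C\epsilon^2$.

The lower bounds use the following form of Assouad's argument.

**Lemma 2.** *Let the regressors be deterministic and the errors i.i.d. standard normal. Suppose a class contains models with mean vectors $m^0+\sum_{j=1}^N\omega_jv^j$ for all $\omega\in\{-1,1\}^N$. If the vectors $v^j\in\mathbb R^n$ have disjoint supports and $|v^j|^2\asymp1$, then the in-sample minimax risk is at least $cN/n$.*

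*Proof.* Under the uniform prior on $\omega$, the Bayes risk is $n^{-1}\sum_j|v^j|^2E\,\mathrm{Var}(\omega_j\mid Y)$. The posterior of $\omega_j$ depends on a single $N(\omega_j|v^j|,1)$ variable. Since $|v^j|\le C$, its expected variance is at least $c$. ∎

**Modes.** Call a map $F_i:\mathcal S\times[-1,1]^d\to\mathcal S$ a *mode* if it is $\rho$-Lipschitz in the state and its Hölder norm is bounded in terms of $p,k,d$. A bounded number of modes can be combined into one transition map.

To do so, choose disjoint subcubes of $\mathcal X$, one for each mode, and identify each affinely with $[-1,1]^d$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. Set $F=\chi(y)F_i(s,y)$ on the $i$th subcube, and $F=0$ elsewhere. This map is admissible when $B_0$ is large enough. At each date, the regressor can select any mode and any control $y\in[-\frac12,\frac12]^d$.

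**Lower bound of order $\epsilon_n^2$.** Put $\epsilon=\epsilon_n$ and $\mu=\min\{\tau,\epsilon^{-2}\}$. Uniformly in $\rho$, we have $\epsilon^2\le r_n\to0$ and $n\epsilon^2\ge\epsilon^{-d/p}\to\infty$. Thus $\mu\ge2$ for large $n$. Define
$$
\eta=1/\mu,\qquad\lambda=1-\tfrac32\eta\ge\tfrac14,\qquad\delta=\epsilon\eta,
$$
$$
w=\delta^{1/p},\qquad w_1=\max\{w,\epsilon\},\qquad w_2=\max\{w,\epsilon\sqrt\eta\}.
$$
Note that $1-\eta\le\rho$. Write $s=(s^1,s^\perp)$ and take $g(s)=s^1$.

*Step 1: The perturbations.* Let $b_0=4^{-k}/(k+1)$. Place a grid of points $(z_j,y_j)$ in $[-b_0,b_0]^{k+d}$, with spacing $w_1$ in $s^1$, spacing $w_2$ in $s^\perp$, and spacing $w$ in $y$. It has at least $cH(\epsilon,\mu)=cn\epsilon^2$ points.

Let $\phi$ be smooth with values in $[0,1]$, supported in $(-\frac12,\frac12)^{k+d}$ and equal to one on $[-\frac14,\frac14]^{k+d}$. For signs $\omega_j$, set
$$
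u_\omega(s,y)=c_0\delta\sum_j\omega_j\,\phi\Big(\frac{s^1-z_j^1}{w_1},\frac{s^\perp-z_j^\perp}{w_2},\frac{y-y_j}{w}\Big).
$$
The summands have disjoint supports, and every width is at least $w=\delta^{1/p}$. Hence $u_\omega$ has bounded Hölder norm. For a small constant $c_0\le1/4$,
$$
|u_\omega|\le\eta/4,\qquad|\partial_{s^1}u_\omega|\le\eta/4,\qquad|\nabla_{s^\perp}u_\omega|^2\le\eta/5 .
$$

*Step 2: The modes.* Use the following $k+2$ maps.

- Load $i$, for $1\le i\le k$: set $s^i$ equal to $y^1$, and multiply the other coordinates by $\lambda$.
- Push: map $s$ to $(\lambda s^1+(1-\lambda)y^1,\,0)$.
- Probe: map $s$ to $(\lambda s^1+u_\omega(s,y),\,0)$.

All take values in $\mathcal S$. Load and Push are $\lambda$-Lipschitz in the state. Since $\eta\le1/2$, the squared Lipschitz constant of Probe is at most
$$
(1-\tfrac54\eta)^2+\eta/5\le(1-\eta)^2\le\rho^2 .
$$

*Step 3: The regressors.* An *episode* for grid point $j$ begins with Load $1,\dots,k$, where Load $i$ uses $y^1=\lambda^{i-k}z_j^i$. This sets the state to $z_j$, and the outputs during these steps do not depend on $\omega$. The episode continues with $2\lceil\mu\rceil$ *cycles*, each consisting of:

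1. Probe, with $y=y_j$;
2. Push, with $y^1=z_j^1\lambda^{1-k}\sum_{i=0}^k\lambda^i$;
3. Load $2,\dots,k$, with the same controls as before.

The choice of $b_0$ keeps all controls in $[-\frac12,\frac12]^d$. None of them depends on $\omega$.

Suppose a cycle starts at $(z_j^1+e,z_j^\perp)$ with $|e|\le\epsilon/4$. Then $u_\omega=c_0\delta\omega_j$ at the Probe step. Direct substitution shows that the cycle ends at $(z_j^1+e',z_j^\perp)$, where
$$
e'=\lambda^{k+1}e+\lambda^kc_0\delta\omega_j .
$$
By induction, the displacement after $i$ cycles is
$$
e_i=\omega_jc_0\delta\lambda^k\,\frac{1-\lambda^{(k+1)i}}{1-\lambda^{k+1}},\qquad|e_i|\le\frac{c_0\delta}{1-\lambda}\le\frac\epsilon4 .
$$
For $i\ge\mu$ we have $\lambda^{(k+1)i}\le e^{-3}$. Also $1-\lambda^{k+1}\le\frac32(k+1)\eta$, so $|e_i|\ge c\epsilon$.

Every output in the episode thus has the form $m^0_t+\omega_jv_t$, where $m^0_t$ and $v_t$ do not depend on $\omega$. Moreover $|v_t|\le\epsilon$ at all dates, and $|v_t|\ge c\epsilon$ at $\lceil\mu\rceil$ or more dates. The episode has length at most $C\mu$, so $\sum_tv_t^2\asymp\mu\epsilon^2\le1$.

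*Step 4: Conclusion.* Run $\lceil1/(\mu\epsilon^2)\rceil$ episodes for each grid point in turn. Each point takes at most $C\epsilon^{-2}$ periods and produces a vector $v^j$ with $|v^j|^2\asymp1$. Hence $N\asymp n\epsilon^2$ points fit in the sample. Fill any remaining dates with Load 1 at $y=0$. Lemma 2 gives $R^{\rm in}_n(\rho)\ge c\epsilon_n^2$.

**Lower bound of order $\rho-1$.** It remains to treat $\zeta:=\rho-1\ge\epsilon_n^2$, in which case $n\zeta\to\infty$. Only the first state coordinate is used. For signs $\omega_0,\omega_1,\dots$, put
$$
\sigma_i=\tfrac34\sum_{l\ge1}\omega_{i+l-1}4^{-l}.
$$
Then $\frac18\le|\sigma_i|\le\frac14$, the sign of $\sigma_i$ is $\omega_i$, and $\sigma_{i+1}=4\sigma_i-\frac34\omega_i$.

Fix a smooth $\psi$ with $\psi(s)=\operatorname{sign}(s)$ for $|s|\ge1/8$. Put $G(s)=4s-\frac34\psi(s)$, so that $G(\sigma_i)=\sigma_{i+1}$. Let $\Lambda\ge2$ bound $|G|$ and $|G'|$ on $[-1,1]$. Fix a smooth 1-Lipschitz function $\kappa$ with $|\kappa|\le1/2$ and $\kappa(s)=s$ for $|s|\le1/4$. Set $J=\lceil\log\Lambda/\log\rho\rceil\asymp1/\zeta$. The maps $G/\Lambda$ and $\Lambda^{1/J}\kappa$ are modes.

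Start from $\sigma_0$. In each episode, apply the first mode once and the second $J$ times. During episode $i\ge1$ the state takes the values $\Lambda^{l/J-1}\sigma_i$ for $0\le l\le J$. With $g(s)=\sqrt\zeta\,\psi(\Lambda s^1)$, the output equals $\sqrt\zeta\,\omega_i$ throughout the episode.

Let $\omega_1,\dots,\omega_N$ vary, where $N=\lfloor n/(J+1)\rfloor\asymp n\zeta$, and fix the other signs. Since $(J+1)\zeta\asymp1$, Lemma 2 gives $R^{\rm in}_n(\rho)\ge c\zeta$. ∎

### C.3 Proof of Theorem 3

**Step 1: Covers at several scales.** Let $\epsilon^2=r_n$, so that $H(\epsilon,\epsilon^{-2})=n\epsilon^2$. Put $\alpha=2k/(k+1)\in[1,2)$ and $J=\lfloor\log_2(1/\epsilon)\rfloor$. For $0\le j\le J$, define
$$
\gamma_j=2^{-j}\epsilon,\qquad\mu_j=2^{-\alpha j}\epsilon^{-2}\ge1 .
$$
Then $\gamma_j/\mu_j\ge\epsilon^3$ and $\gamma_j/\sqrt{\mu_j}=2^{-j/(k+1)}\epsilon^2$. By (2.3),
$$
H(\gamma_j,\mu_j)\le2^{j}\,2^{j(k-1)/(k+1)}H(\epsilon,\epsilon^{-2})=2^{\alpha j}n\epsilon^2 .
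$$

Apply Proposition 1 to $\mathcal M(1)$ with parameters $(\gamma_j,\mu_j)$ and $\ell=\lceil\mu_j\rceil$. Let $\mathcal V_j$ be the resulting corrected recursions whose corrections satisfy $|z_i|\le C$. This is a finite, nonrandom family with predictable outputs, and
$$
\log|\mathcal V_j|\le C\big(H(\gamma_j,\mu_j)+n/\mu_j\big)\le C2^{\alpha j}n\epsilon^2 .
$$
By (2.1), on every sample path there is $v^j\in\mathcal V_j$ with $\max_t|v^j_t-m^{\hat f}_t|\le C\gamma_j$.

**Step 2: The basic inequality.** Put $h=m^{\hat f}-m$ and fix $f\in\mathcal N_n$. By (3.2),
$$
\|h\|_n^2-2\langle\xi,h\rangle_n\le\|m^f-m\|_n^2-2\langle\xi,m^f-m\rangle_n+\theta_n .
$$
The inner product on the right has mean zero. Therefore
$$
E\|h\|_n^2\le2E\|m^f-m\|_n^2+2E\theta_n+E\big[4\langle\xi,h\rangle_n-\|h\|_n^2\big].
$$

**Step 3: Chaining.** Write
$$
h=(v^0-m)+\sum_{j=1}^J(v^j-v^{j-1})+(m^{\hat f}-v^J),
$$
and note that $\|h\|_n^2\ge\frac12\|v^0-m\|_n^2-C\epsilon^2$.

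For fixed $v$, let $Z_v=4\langle\xi,v-m\rangle_n-\frac12\|v-m\|_n^2$. Assumption 1 gives $Ee^{nZ_v/16}\le1$. Hence
$$
E\max_{v\in\mathcal V_0}Z_v\le16\log|\mathcal V_0|/n\le C\epsilon^2 .
$$

For each pair in $\mathcal V_j\times\mathcal V_{j-1}$, truncate the difference of the outputs to $[-C\gamma_j,C\gamma_j]$. The truncated sequences are predictable, and $v^j-v^{j-1}$ is unchanged. The sub-Gaussian maximal inequality gives
$$
E\langle\xi,v^j-v^{j-1}\rangle_n\le C\gamma_j\sqrt{\log(|\mathcal V_j||\mathcal V_{j-1}|)/n}\le C2^{-j(1-\alpha/2)}\epsilon^2 .
$$
These terms sum to at most $C\epsilon^2$ because $\alpha<2$. Finally, $E\langle\xi,m^{\hat f}-v^J\rangle_n\le C\gamma_J\le C\epsilon^2$. This proves the inequality.

For the last claim, suppose two models in $\mathcal M(1)$ have the same initial state and their maps are uniformly within $\delta$. Their outputs then differ by at most $Cn\delta$. By Lemma 1 the approximation term vanishes, and Theorem 2 supplies the lower bound. ∎

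### C.4 Proof of Theorem 4

Throughout, $\mu=\min\{\tau,\epsilon^{-2}\}$ and $\ell=\lceil\epsilon^{-2}\rceil$. Put $\delta=\epsilon/\mu$ for arbitrary regressors and $\delta=\epsilon/\sqrt\mu$ for i.i.d. regressors. Choose $\epsilon$ to solve $n\epsilon^2=\delta^{-d/p}$. In each case $\epsilon^2$ is the claimed rate. Let $\tilde a,\tilde b$ be elements of a $\delta$-net of $\mathcal H^p_B$ that lie within $\delta$ of $a,b$.

**Arbitrary regressors.** The map $\tilde F(s,x)=\Pi(\tilde a(x)s+\tilde b(x))$ is within $2\delta$ of $F$. Thus
$$
|\tilde S_t-S^f_t|\le\epsilon+2\delta\min\{\tau,\ell\}\le5\epsilon,
$$
and Theorem 1 gives the upper bound.

For the lower bound, repeat Steps 1–4 of Appendix C.2 with $k=1$, $z_j=0$, and bumps that depend only on $y$. The combined transition map belongs to $\mathcal G(\rho)$. The grid has at least $c\delta^{-d/p}=cn\epsilon^2$ points, so the risk is at least $c\epsilon^2$.

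**I.i.d. regressors: upper bound.** Define
$$
\gamma_1=E[a(X_1)(\tilde a-a)(X_1)],\qquad\gamma_0=E[a(X_1)(\tilde b-b)(X_1)].
$$
Both lie in $[-\delta,\delta]$. Round them toward zero to multiples $\bar\gamma_1,\bar\gamma_0$ of $\delta^2$. Put $\varrho(s)=\bar\gamma_1s+\bar\gamma_0$ and
$$
\tilde F(s,x)=\Pi\big(\tilde a(x)\{s-\varrho(s)\}+\tilde b(x)\big).
$$
The set of all such maps does not depend on the regressor distribution. Its log-cardinality is at most $C\delta^{-d/p}$.

Let $\tilde s$ and $s$ be the approximate and true states before an update. Put $\Delta=\tilde s-s$ and $\varrho=\varrho(\tilde s)$, so $|\varrho|\le2\delta$. The new difference $\Delta'$ satisfies $|\Delta'|\le|a(X_t)(\Delta-\varrho)+e|$, where
$$
e=(\tilde a-a)(X_t)(\tilde s-\varrho)+(\tilde b-b)(X_t),\qquad|e|\le4\delta .
$$
Conditionally on the earlier regressors, the mean of $a(X_t)e$ is $\gamma_1(\tilde s-\varrho)+\gamma_0=\varrho+O(\delta^2)$. The conditional mean of $\Delta'^2$ is therefore at most
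$$
\begin{aligned}
\rho^2(\Delta-\varrho)^2+2(\Delta-\varrho)\varrho+C\delta^2&\le\rho^2\Delta^2+2(1-\rho^2)\Delta\varrho+C\delta^2\\
&\le\tfrac{1+\rho^2}{2}\Delta^2+C\delta^2 .
\end{aligned}
$$
Iterating within a block gives
$$
E|\tilde S_t-S^f_t|^2\le\epsilon^2+C\delta^2\min\{\tau,\ell\}\le C\epsilon^2 .
$$
Theorem 1 now gives the upper bound.

**I.i.d. regressors: lower bound.** Let $X_t$ be uniform on $\mathcal X$, and let the errors be standard normal and independent of the regressors. Divide $\mathcal X$ into $N=\lceil\delta^{-1/p}\rceil^d\asymp n\epsilon^2$ equal cubes. On each cube place a rescaled copy $\phi_j$ of a fixed nonzero smooth function that has compact support in $(0,1)^d$, has mean zero, and is bounded by one. Take
$$
s_0=0,\qquad a=1-1/\mu,\qquad b=c_0\delta\sum_j\omega_j\phi_j,\qquad\omega\in[-1,1]^N .
$$
Since $\delta\le1/\mu$, these models lie in $\mathcal G(\rho)$ for small $c_0$.

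The mean vector is $A\omega$, where $A=c_0\delta L\Phi$, $L_{tu}=a^{t-u}1\{u\le t\}$, and $\Phi_{tj}=\phi_j(X_t)$. Put $M=L^\top L$ and $\Gamma=A^\top A$. Since $2\le\mu\le n$ for large $n$,
$$
\operatorname{tr}M\asymp n\mu,\qquad\operatorname{tr}M^2\le\|L\|^2\operatorname{tr}M\le Cn\mu^3 .
$$

The rows $\varphi_t$ of $\Phi$ are independent, have mean zero, and satisfy $|\varphi_t|\le1$ and $E\varphi_t\varphi_t^\top=(c_1/N)I$ for a constant $c_1\in(0,1]$. Thus $E\operatorname{tr}\Gamma\asymp\delta^2n\mu\asymp N$. Next,
$$
\operatorname{tr}\Gamma^2=(c_0\delta)^4\sum_{t,u,t',u'}M_{tu}M_{t'u'}\langle\varphi_u,\varphi_{t'}\rangle\langle\varphi_{u'},\varphi_t\rangle .
$$
Terms in which some index occurs only once have mean zero. Those with $t=u\ne t'=u'$ contribute at most $(\operatorname{tr}M)^2/N$ to the expected sum. The remaining terms contribute at most $2\operatorname{tr}M^2$. Since $\mu\epsilon^2\le1$,
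$$
E\operatorname{tr}\Gamma^2\le C\big((n\epsilon^2)^2/N+n\epsilon^4\mu\big)\le CN .
$$

Give $\omega$ a product prior with a fixed smooth marginal density that vanishes at $\pm1$ and has finite Fisher information $I_0$. Conditionally on the regressors, the van Trees inequality (Van Trees, 1968) states that the Bayes error matrix for $\omega$ is at least $(\Gamma+I_0I)^{-1}$. The Bayes risk for $A\omega$ is therefore at least
$$
\frac1nE\operatorname{tr}\big[\Gamma(\Gamma+I_0I)^{-1}\big]\ge\frac1n\,\frac{(E\operatorname{tr}\Gamma)^2}{E\operatorname{tr}\Gamma^2+I_0E\operatorname{tr}\Gamma}\ge\frac{cN}{n}\ge c\epsilon^2 ,
$$
where the first inequality is Cauchy–Schwarz. ∎
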